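\documentclass[10pt,journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\BI}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\Ccos}{C_{\mathrm{coset}}}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent\underline{\emph{#1}:}\par\vspace{1mm}}

\begin{document}

\title{The Symmetric Capacity of the Modulo-Additive Gaussian Multiple-Access Channel with a Single Linear Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric capacity of the Gaussian multiple-access channel $Y=[X_1+\gamma_2X_2+\dots+\gamma_KX_K+Z]\bmod 1$ is determined under the restriction that all users employ one linear code, that is, one finite subgroup of the unit cube with addition modulo $1$. Ordentlich and Erez posed this problem for two users and gave an achievable rate. The characterization obtained here is single-letter and holds for any number of users, all real gains and every signal-to-noise ratio. Its converse applies to every linear code, and its direct part uses no dithers. For two users the capacity is a minimum of finitely many scalar entropy differences. As an application, consider an interference channel whose cross gains are integers with greatest common divisor one at each receiver. The best symmetric rate attainable with cosets of one linear code and modulo-reducing receivers is determined to within $0.42/\sqrt{\SNR}$ bits.
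\end{abstract}

\begin{IEEEkeywords}
Multiple-access channel, linear codes, group codes, converse, interference alignment.
\end{IEEEkeywords}

\section{Introduction}

When several transmitters share a linear code, every integer combination of their codewords is again a codeword. A receiver with integer cross gains may therefore regard all of its interferers as one user. This is the basis of lattice interference alignment. It has a cost: the desired codeword comes from the same code as the interference, and the receiver must tell the two apart. Each receiver thus faces a multiple-access channel (MAC) whose users have a common linear codebook.

The classical MAC coding theorem does not apply to such a channel. The attainable rate depends on how well the gains are approximated by rational numbers, and it can stay bounded as the signal-to-noise ratio (SNR) grows. This paper determines that rate exactly for the modulo-additive model of Ordentlich and Erez~\cite{OE}.

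\subsection{Related Work}

Lattice alignment was applied to interference channels by Bresler, Parekh and Tse~\cite{BPT}. The role of Diophantine approximation emerged from the degrees-of-freedom results of Etkin and E.~Ordentlich~\cite{EO} and Motahari et al.~\cite{Motahari}. To study the same effect at finite SNR, Ordentlich and Erez~\cite{OE} introduced the two-user MAC with one linear code and derived an achievable symmetric rate from a union bound. They gave no matching converse, and they named a tighter analysis and an extension to more users as open problems.

Subsequent work has mostly concerned achievability. Building on compute-and-forward~\cite{NG}, Ordentlich, Erez and Nazer~\cite{OEN} and Zhu and Gastpar~\cite{ZG} recover the messages by decoding several integer combinations of dithered nested lattice codewords. Constant-gap capacity approximations outside an outage set of gains are obtained in~\cite{OEN,NM}. The results closest to our direct part are those of Lim, Feng, Pastore, Nazer and Gastpar~\cite{Lim}, who analyze simultaneous decoding of nested linear codes over a finite field for any number of users, and their extension to continuous inputs in~\cite{Pastore}; see also~\cite{SK}. In these schemes each user has its own dither, and in general its own shaping. The transmitted codebooks are therefore different from one another and are not linear codes in the sense of~\cite{OE}.

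On the converse side, Sen, Lim and Kim~\cite{SLK} prove outer bounds for random ensembles of such codes. Zhu, Lim and Gastpar~\cite{ZLG} show that codes which are good for computing a sum cannot be good for multiple access. For point-to-point group codes, converses are obtained by confining the transmitted word to a coset of a subcode~\cite{CF,SP}, and we use this device as well. We are not aware of an earlier determination of the capacity in the model of~\cite{OE}, even for two users.

\subsection{Summary of Results}

Theorem~\ref{thm:main} gives the symmetric capacity of the modulo-additive Gaussian MAC with one linear code, for any number of users. As in~\cite{OE}, the first user has unit gain; the other gains and the SNR are arbitrary. The proof uses the known rate of dithered codes over a fixed prime field~\cite{Lim} and adds three ingredients.
\begin{enumerate}
\item A single-letter converse for all linear codes. The alphabet may have composite size, may differ between coordinates and may grow with the blocklength.
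\item A compactness argument showing that the prime-field rates converge to this converse.
\item A construction that dispenses with the dithers while keeping the code linear. It succeeds whenever no two gains differ by an integer. In the remaining cases the capacity is zero.
\end{enumerate}

Theorem~\ref{thm:IF} applies the result to interference channels with integer cross gains. When these gains have greatest common divisor one at each receiver, it also gives a nearly matching converse for cosets of one linear code with modulo-reducing receivers. Theorem~\ref{thm:lambda} approximates the MAC capacity by an elementary Diophantine quantity, uniformly in the gains and the SNR. It implies that, for badly approximable gains, the capacity exceeds the rate of~\cite{OE} by an amount that is unbounded in the SNR. Theorem~\ref{thm:real} gives the capacity of the same class of codes when the receiver does not reduce its observation.

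Section~\ref{sec:not} fixes notation, and Section~\ref{sec:MAC} contains the capacity theorem. Sections~\ref{sec:IF}, \ref{sec:rat} and~\ref{sec:real} contain the other three theorems, and Section~\ref{sec:conc} concludes. Two lemmas are proved in the appendices.

\section{Notational Conventions}
\label{sec:not}

Let $\BI=[-1/2,1/2)$. For real $x$, let $x^*$ or $[x]^*$ be the point of $\BI$ that differs from $x$ by an integer; vectors and matrices are reduced entrywise. With the operation $[x+y]^*$, the set $\BI$ is identified with the compact group $\mathbb{R}/\ZZ$. Its finite subgroups are $\GG_m=[\frac1m\ZZ]^*$, $m\ge1$. For prime $p$ we identify the field $\ZZ_p$ with $\GG_p$ through $j\mapsto[j/p]^*$. Unless another modulus is named, $x\equiv y$ means $x-y\in\ZZ$.

Logarithms are binary, and $h(\cdot)$ is differential entropy. For a random vector in $\BI^n$, $-h$ is the divergence from the uniform distribution. We use the standard facts that $h(W^*)\le h(W)$ and that adding an independent variable modulo $1$ cannot decrease $h$.

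Throughout, $Z$ is Gaussian with mean zero and variance
\[
\sigma^2=\frac{1}{12\,\SNR},
\]
and $X$ is uniform on $\BI$ and independent of $Z$. The density of $Z^*$, extended periodically, is denoted by $\phi$. It is continuous and strictly positive. We write $C_0=-h(Z^*)>0$. Multiplying all signals by $\sqrt{12}$ gives the normalization of~\cite{OE}.

\section{Symmetric Capacity of the Gaussian MAC with a Single Linear Codebook}
\label{sec:MAC}

\subsection{Problem statement}

Let $K\ge2$, and let $\bg=(\gamma_1,\dots,\gamma_K)\in\mathbb{R}^K$ with $\gamma_1=1$. The channel is
\begin{equation}
Y=[\psi(X_1,\dots,X_K)+Z]^*,\qquad \psi(\mathbf{x})=\sum_{k=1}^K\gamma_kx_k,
\label{eq:channel}
\end{equation}
with inputs in $\BI$ and i.i.d.\ noise. A \emph{linear code} is a finite subgroup $\CC$ of $\BI^n$, and its rate is $\frac1n\log|\CC|$. The users send independent, uniformly chosen codewords of $\CC$. The power per symbol, averaged over the codeword and the message, may not exceed $1/12$. The receiver must recover the codeword of each user, and $P_e$ is the probability that it fails.\footnote{In~\cite{OE} the code is the image of an encoder, which is not required to be injective. This makes no difference. If $N$ messages are mapped onto $\CC$, the optimal success probability is $(|\CC|/N)^K$ times that of an injective encoder.} Let $\Clin$ be the supremum of the rates attainable with $P_e\to0$ as $n\to\infty$.

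We also consider the relaxed problem in which user $k$ sends a uniformly chosen point of a coset $[\CC+\mathbf{d}_k]^*$, under the same power constraint. The dithers $\mathbf{d}_k\in\BI^n$ are fixed and known to the receiver. The corresponding capacity is $\Ccos\ge\Clin$.

\subsection{Previous results}

For $K=2$ and $\gamma_2=\gamma$, Theorem~1 of~\cite{OE} states that $\Clin\ge R_{\mathrm{OE}}$, where
\begin{align}
R_{\mathrm{OE}}=\max_p\min\bigg\{&-\frac12\log\bigg(\frac1{p^2}+\sqrt{\frac{2\pi/3}{\SNR}}+\frac1p e^{-\frac{3\SNR}{2p^2}\delta^2}+2e^{-\frac{3\SNR}{8}}\bigg),\nonumber\\
&-\log\bigg(\frac1p+\sqrt{\frac{2\pi/3}{\delta^2\,\SNR}}+2e^{-\frac{3\SNR}{8}}\bigg)\bigg\}
\label{eq:OE}
\end{align}
and $\delta=\min_{1\le l<p}|[l\gamma]^*|$. The maximum is over a certain set of primes, which depends on $\gamma$ and the SNR and is empty when $2\gamma\in\ZZ$.

\subsection{Main result and discussion}

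Let $\mathbf{X}$ be uniform on $\BI^K$, and let $Y$ be the resulting output of~\eqref{eq:channel}. For an integer matrix $A$ with $K$ columns, define
\[
J(A)=I\big(\mathbf{X};Y\,\big|\,[A\mathbf{X}]^*\big)=h\big(Y\,\big|\,[A\mathbf{X}]^*\big)-h(Z^*),
\]
where a matrix with no rows means no conditioning. Put
\begin{equation}
C(\bg)=\min_{0\le\ell<K}\ \inf_{A\in\ZZ^{\ell\times K}}\frac{J(A)}{K-\ell}.
\label{eq:C}
\end{equation}

\begin{theorem}[Capacity of the MAC with one linear code]
\label{thm:main}
For the channel~\eqref{eq:channel} and every $\SNR>0$, the following hold.
\begin{enumerate}
\item[(a)] If $\gamma_i-\gamma_j\notin\ZZ$ for all $i\ne j$, then $\Clin=C(\bg)$. Otherwise $\Clin=0$.
\item[(b)] For all gains, $\Ccos=C(\bg)$.
\item[(c)] For $K=2$ and every real $\gamma_2=\gamma$,
\begin{equation}
\Clin=C(1,\gamma)=\min\Big\{\frac{C_0}{2},\ \inf_{q\ge1,\,r\in\ZZ}J_\gamma(q,r)\Big\},
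\label{eq:two}
\end{equation}
where $q$ is an integer and
\begin{equation}
J_\gamma(q,r)=h\big([(q\gamma-r)X+qZ]^*\big)-h(Z^*).
\label{eq:Jqr}
\end{equation}
Only finitely many pairs satisfy $J_\gamma(q,r)<C_0/2$.
\end{enumerate}
\end{theorem}

\textbf{Discussion:}
The term $C_0/2$ in~\eqref{eq:two} is the usual sum-rate bound. Each fraction $r/q$ contributes one further constraint, and the theorem says that linearity costs nothing beyond these. To interpret them, let $Z'$ be an independent zero-mean Gaussian variable of variance $(q^2-1)\sigma^2$, and let $W=(q\gamma-r)X+Z'$. Then
\begin{equation}
J_\gamma(q,r)=I(W;[W+Z]^*)\le I(W;W+Z)\le\tfrac12\log\big(q^2+\SNR\,(q\gamma-r)^2\big).
\label{eq:Jup}
\end{equation}
A fraction is thus harmful when it has a small denominator and lies close to $\gamma$. The first equality also shows that $J_\gamma(q,r)>0$ unless $q=1$ and $r=\gamma$. Hence the two-user capacity is positive at every SNR when $\gamma\notin\ZZ$, whereas~\eqref{eq:OE} is positive only above a threshold.

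\step{Example}
Let $K=2$ and $\gamma=1/2$. In a code of odd order no symbol equals $-1/2$, so $[-\mathbf{x}_2]^*=-\mathbf{x}_2$. The pairs $(\mathbf{x}_1,\mathbf{x}_2)$ and $([\mathbf{x}_1+\mathbf{x}_2]^*,-\mathbf{x}_2)$ then give the same output, and $P_e\ge\frac12(1-1/|\CC|)$. Undithered codes over odd prime fields therefore achieve no positive rate. Nevertheless $\Clin=\Ccos>0$. The codes constructed below have even order for this reason.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the converse. We then analyze dithered codes, turn them into linear codes, and finally treat the degenerate gains and the two-user formula.

\step{Converse}
The first lemma shows that no finite alphabet gives a larger conditional information than the continuous one.

\begin{lemma}
\label{lem:smooth}
Let $\mathbf{X}'$ have independent entries, each uniform on a coset of $\GG_m$ in $\BI$, and let $Y'$ be the resulting output. There is a vector $\mathbf{U}$, independent of $(\mathbf{X}',Z)$, such that the real sum $\mathbf{X}'+\mathbf{U}$ is uniform on $\BI^K$. Moreover, for every integer matrix $A$,
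\[
h\big(Y'\,\big|\,[A\mathbf{X}']^*\big)-h(Z^*)\le J(A).
\]
\end{lemma}

\begin{IEEEproof}
The $k$th coset is $\{-\frac12+\theta_k+\frac jm:0\le j<m\}$ for some $\theta_k\in[0,1/m)$. Take the $U_k$ independent and uniform on $[-\theta_k,1/m-\theta_k)$. Then $\mathbf{X}=\mathbf{X}'+\mathbf{U}$ is uniform on $\BI^K$, with no modulo reduction needed. Consequently $Y=[Y'+\psi(\mathbf{U})]^*$ and $[A\mathbf{X}]^*=[A\mathbf{X}'+A\mathbf{U}]^*$, so that
\[
h\big(Y\,\big|\,[A\mathbf{X}]^*\big)\ge h\big(Y\,\big|\,[A\mathbf{X}]^*,\mathbf{U}\big)=h\big(Y'\,\big|\,[A\mathbf{X}']^*\big).
\]
\end{IEEEproof}

Suppose the users employ cosets of a linear code $\CC$ of rate $R$. Let $\mathsf{X}$ be the $K\times n$ matrix of transmitted symbols, with columns $\mathbf{X}(t)$, and let $\mathbf{Y}$ be the output sequence. Projection on coordinate $t$ is a homomorphism of $\CC$ onto some $\GG_{m_t}$. Hence each $\mathbf{X}(t)$ satisfies the hypothesis of Lemma~\ref{lem:smooth}.

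Fix $A\in\ZZ^{\ell\times K}$ with $\ell<K$. Each row of $[A\mathsf{X}]^*$ lies in a fixed coset of $\CC$, so $H([A\mathsf{X}]^*)\le\ell nR$. Fano's inequality and Lemma~\ref{lem:smooth} give
\begin{align*}
(K-\ell)nR&\le H\big(\mathsf{X}\,\big|\,[A\mathsf{X}]^*\big)\\
&\le I\big(\mathsf{X};\mathbf{Y}\,\big|\,[A\mathsf{X}]^*\big)+1+P_eKnR\\
&\le\sum_{t=1}^n\Big(h\big(Y_t\,\big|\,[A\mathbf{X}(t)]^*\big)-h(Z^*)\Big)+1+P_eKnR\\
&\le nJ(A)+1+P_eKnR.
\end{align*}
It follows that $\Clin\le\Ccos\le C(\bg)$.

\step{Dithered codes over a prime field}
For a closed subgroup $S$ of $\BI^K$ with Haar probability measure $\mu_S$, define
\begin{align}
g_S(y|\mathbf{x})&=\int\phi\big(y-\psi([\mathbf{x}+\mathbf{s}]^*)\big)\,d\mu_S(\mathbf{s}),\label{eq:g}\\
F(S)&=\int_{\BI^K}h\big(g_S(\cdot|\mathbf{x})\big)\,d\mathbf{x}-h(Z^*).\label{eq:F}
\end{align}
The function $g_S(\cdot|\mathbf{x})$ depends only on the coset $[\mathbf{x}+S]^*$. It is the density of $Y$ given that $\mathbf{X}$ lies in this coset. In particular,
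\begin{equation}
F(\ker A)=J(A),\qquad\text{where }\ker A=\{\mathbf{s}\in\BI^K:[A\mathbf{s}]^*=\mathbf{0}\}.
\label{eq:FJ}
\end{equation}

Let $p$ be an odd prime and $V$ a subspace of $\GG_p^K$. Write $\mathbf{x}\in\BI^K$ as $\mathbf{x}'+\mathbf{u}$, with $\mathbf{x}'\in\GG_p^K$ and $\mathbf{u}\in[-\frac1{2p},\frac1{2p})^K$. For $\mathbf{s}\in V$ we have $[\mathbf{x}+\mathbf{s}]^*=[\mathbf{x}'+\mathbf{s}]^*+\mathbf{u}$, so $g_V(\cdot|\mathbf{x})$ is a translate of $g_V(\cdot|\mathbf{x}')$. Thus, for $\mathbf{X}'$ uniform on $\GG_p^K$ with output $Y'$,
\begin{equation}
F(V)=I\big(\mathbf{X}';Y'\,\big|\,[\mathbf{X}'+V]^*\big)=\EE\log\frac{\phi(Y'-\psi(\mathbf{X}'))}{g_V(Y'|\mathbf{X}')}.
\label{eq:FV}
\end{equation}
Set
\[
R_p=\min_{V\ne\{\mathbf{0}\}}\frac{F(V)}{\dim V}.
\]
The next lemma is essentially the case of uniform inputs and equal rates in~\cite[Corollary~2]{Lim}. We include a short proof for our continuous output.

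\begin{lemma}
\label{lem:dither}
Let $0<R<R_p$ and $\kappa=\lfloor nR/\log p\rfloor$. Let $G\in\ZZ_p^{\kappa\times n}$ and $D\in\ZZ_p^{K\times n}$ be independent, uniform and known to the receiver. Suppose a message matrix $\mathsf{W}\in\ZZ_p^{K\times\kappa}$ is sent as $\mathsf{X}=\mathsf{W}G+D$, computed over $\ZZ_p$. Then $\mathsf{W}$ can be decoded with an error probability, averaged over $(G,D)$, that tends to zero uniformly in $\mathsf{W}$.
\end{lemma}

\begin{IEEEproof}
Fix $0<\epsilon<R_p-R$. For a candidate message with input columns $\mathbf{x}(t)$, put
\[
\imath_V=\sum_{t=1}^n\log\frac{\phi(Y_t-\psi(\mathbf{x}(t)))}{g_V(Y_t|\mathbf{x}(t))}.
\]
The decoder looks for a unique candidate with $\imath_V\ge n(F(V)-\epsilon)$ for all nonzero $V$. The columns of $\mathsf{X}$ are i.i.d.\ and uniform. By~\eqref{eq:FV} and the law of large numbers, the true message passes these finitely many tests with probability tending to one.

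Consider a candidate $\mathsf{W}+E$, where $E\neq0$ has column space $V$. Its input matrix is $\mathsf{X}+EG$. The columns of $EG$ are i.i.d.\ and uniform on $V$. They are independent of $(\mathsf{X},\mathbf{Y})$, because $D$ makes $\mathsf{X}$ independent of $G$. By~\eqref{eq:g}, this candidate satisfies $\EE[2^{\imath_V}|\mathsf{X},\mathbf{Y}]=1$. By Markov's inequality it passes with probability at most $2^{-n(F(V)-\epsilon)}$.

At most $p^{\kappa\dim V}\le2^{nR\dim V}$ matrices have column space $V$. The probability that some false candidate passes is therefore at most $\sum_{V\neq\{\mathbf 0\}}2^{-n(F(V)-R\dim V-\epsilon)}$, which tends to zero.
\end{IEEEproof}

With probability tending to one, $G$ has no zero column. In that case every transmitted symbol is uniform on $\GG_p$ and has power $(1-p^{-2})/12$. Hence
\begin{equation}
R_p\le\Ccos\le C(\bg).
\label{eq:sandwich}
\end{equation}
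The number of constraints defining $R_p$ grows with $p$. The following lemma shows that, in the limit, none of them is more restrictive than those in~\eqref{eq:C}. Together with~\eqref{eq:sandwich}, it proves part~(b).

\begin{lemma}
\label{lem:limit}
As $p\to\infty$ through the primes, $R_p\to C(\bg)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:limit}.
\end{IEEEproof}

\step{Construction of the linear codebook ensemble}
Assume now that no two gains differ by an integer. A short part of each message, called the header, will generate that user's dither. Letting part of a message select the randomization of the rest is familiar from unsourced random access~\cite{Vem}. Here it must be done linearly, and the headers must themselves be decodable from a common linear code without dithers.

Fix $0<R<C(\bg)$. By Lemma~\ref{lem:limit}, choose a prime $p>2K$ with $R_p>R$, and set $M=2p$. A header is a vector $\mathbf{u}\in\ZZ_M^s$, where $s>K$. Its \emph{signature} is the word of length $M^s$ with entries
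\[
\chi_{\mathbf{u}}(\mathbf{g})=[\mathbf{u}\cdot\mathbf{g}/M]^*,\qquad\mathbf{g}\in\ZZ_M^s.
\]
Call $(\mathbf{u}_1,\dots,\mathbf{u}_K)$ \emph{regular} if these vectors are linearly independent both modulo $2$ and modulo $p$.

\begin{lemma}
\label{lem:rigid}
Suppose that $\gamma_1=1$, that no two gains differ by an integer, and that $p>2K$. If two regular tuples satisfy
\begin{equation}
\sum_{k=1}^K\gamma_k\chi_{\mathbf{u}_k}(\mathbf{g})\equiv\sum_{k=1}^K\gamma_k\chi_{\mathbf{u}'_k}(\mathbf{g})\qquad\text{for all }\mathbf{g}\in\ZZ_M^s,
\label{eq:same}
\end{equation}
then $\mathbf{u}_k=\mathbf{u}'_k$ for all $k$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rigid}.
\end{IEEEproof}

Draw $G\in\ZZ_p^{\kappa\times n}$ and $B\in\ZZ_p^{s\times n}$ independently and uniformly, with $\kappa$ as in Lemma~\ref{lem:dither}.

\step{Encoding}
A message is a pair $(\mathbf{u},\mathbf{w})\in\ZZ_M^s\times\ZZ_p^\kappa$. Let $\bar{\mathbf{u}}$ be the reduction of $\mathbf{u}$ modulo $p$. Every user applies the map
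\[
f(\mathbf{u},\mathbf{w})=\Big(\underbrace{\chi_{\mathbf{u}},\dots,\chi_{\mathbf{u}}}_{N\text{ copies}},\ \big[(\mathbf{w}G+\bar{\mathbf{u}}B)/p\big]^*\Big).
\]
This is a group homomorphism, so its image is a linear code of length $NM^s+n$. Each of the last $n$ symbols is either identically zero or uniform on $\GG_p$. The mean energy of a codeword is thus at most $NM^s/4+n(1-p^{-2})/12$. For fixed $p$, $s$ and $N$, the power constraint holds once $n$ is large.

\step{Decoding}
The receiver first makes a maximum-likelihood decision among the regular header tuples, using the first $NM^s$ outputs. It then forms the matrix $D$ with rows $\bar{\mathbf{u}}_kB$ and applies the decoder of Lemma~\ref{lem:dither} to the last $n$ outputs.

\step{Analysis of error probability}
Fix $0<\epsilon<1/6$. The headers fail to be regular with probability at most $2^{K-s}+p^{K-s}$. Choose $s$ so that this is less than $\epsilon$.

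By Lemma~\ref{lem:rigid}, distinct regular tuples induce distinct output distributions on one copy of the signatures. There are finitely many tuples, so we can choose $N$, independently of $n$, such that each is decoded incorrectly with probability less than $\epsilon$.

Given regular headers, the $\bar{\mathbf{u}}_k$ are linearly independent. The true matrix $D$ is then uniform and independent of $G$. By Lemma~\ref{lem:dither}, the second stage, run with the true $D$, errs with probability less than $\epsilon$ for large $n$.

Some pair $(G,B)$ therefore has message error probability less than $3\epsilon<1/2$. For this pair $f$ is injective, since a nontrivial kernel would force an error probability of at least $1/2$. The rate tends to $R$ as $n\to\infty$. Since $\epsilon$ and $R$ were arbitrary, $\Clin=C(\bg)$.

\step{Gains that differ by an integer}
If $\gamma_j\in\ZZ$ for some $j\ge2$, then for every $\mathbf{c}\in\CC$ the output is unchanged when $(\mathbf{x}_1,\mathbf{x}_j)$ is replaced by $([\mathbf{x}_1-\gamma_j\mathbf{c}]^*,[\mathbf{x}_j+\mathbf{c}]^*)$. Hence $P_e\ge1-1/|\CC|$.

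If $\gamma_i-\gamma_j=a\in\ZZ$ for distinct $i,j\ge2$, exchange $\mathbf{x}_i$ and $\mathbf{x}_j$ and replace $\mathbf{x}_1$ by $[\mathbf{x}_1+a(\mathbf{x}_i-\mathbf{x}_j)]^*$. This involution of $\CC^K$ preserves the output, and it fixes a tuple only when $\mathbf{x}_i=\mathbf{x}_j$. Hence $P_e\ge\frac12(1-1/|\CC|)$. In both cases $\Clin=0$, which completes part~(a).

\step{Evaluation for two users}
The output $Y$ is uniform and independent of $X_2$. So $\ell=0$ contributes $C_0/2$ to~\eqref{eq:C}, and $A=(0,r)$ contributes $C_0$. Up to sign, it remains to consider $A=(q,r)$ with $q\ge1$.

The variable $S=[qX_1+rX_2]^*$ is independent of $X_2$. Moreover $X_1\equiv(S-rX_2+L)/q$, where $L$ is uniform on $\{0,\dots,q-1\}$ and independent of $(S,X_2,Z)$. Therefore
\[
Y\equiv S/q+L/q+T,\qquad T=(\gamma-r/q)X_2+Z.
\]
If $g$ is the periodic density of $[qT]^*$, then $[L/q+T]^*$ has density $y\mapsto g(qy)$. These two densities have the same entropy on $\BI$. Thus $h(Y|S)=h([qT]^*)$ and $J(A)=J_\gamma(q,r)$. This proves~\eqref{eq:two} for $\gamma\notin\ZZ$. For $\gamma\in\ZZ$, all its members vanish, because $J_\gamma(1,\gamma)=0$.

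Finally, put $a=q\gamma-r$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Jensen's inequality and Parseval's identity give
\[
C_0-J_\gamma(q,r)=\int_\BI g\log g\le\log\int_\BI g^2=\log\Big(1+2\sum_{k\ge1}\operatorname{sinc}^2(ka)\,e^{-4\pi^2k^2q^2\sigma^2}\Big).
\]
The right side tends to zero as $q+|a|\to\infty$. Only finitely many pairs can therefore have $J_\gamma(q,r)<C_0/2$. This completes the proof of Theorem~\ref{thm:main}.

\section{Application to interference alignment}
\label{sec:IF}

In the integer-interference channel of~\cite{OE}, receiver $j\in\{1,\dots,K\}$ observes
\[
Y_j=h_{jj}X_j+\sum_{k\ne j}a_{jk}X_k+Z_j,\qquad h_{jj}\in\mathbb{R},\quad a_{jk}\in\ZZ.
\]
The power constraint and the noise variance are as before. We assume that every receiver has a nonzero cross gain. Let $C_{\mathrm{IF}}$ be the supremum of the symmetric rates attainable when the transmitters use cosets of one linear code and receiver $j$ decodes from $\mathbf{Y}_j^*$ by an arbitrary rule. A receiver needs only its own message, so the converse of Theorem~\ref{thm:main} does not apply directly.

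\begin{theorem}
\label{thm:IF}
Let $R_{\mathrm{IF}}=\min_jC(1,h_{jj})$. Then $C_{\mathrm{IF}}\ge R_{\mathrm{IF}}$. If the cross gains at each receiver have greatest common divisor one, then
\[
R_{\mathrm{IF}}\le C_{\mathrm{IF}}\le R_{\mathrm{IF}}+\frac{0.42}{\sqrt{\SNR}},
\]
and, under the same condition, $C_{\mathrm{IF}}=R_{\mathrm{IF}}$ whenever $R_{\mathrm{IF}}<C_0/2$.
\end{theorem}

Since $C(1,\gamma)\ge R_{\mathrm{OE}}$, the rate $R_{\mathrm{IF}}$ is never smaller than that of~\cite[Theorem~2]{OE}.

\begin{IEEEproof}
Let $0<R<R_{\mathrm{IF}}$. By Lemma~\ref{lem:limit}, there is an odd prime $p>\max|a_{jk}|$ with $R_p>R$ for all $K$ gain vectors $(1,h_{jj})$. User $k$ sends $\mathbf{w}_kG+\mathbf{d}_k$, with $G$ and the dithers independent and uniform over $\ZZ_p$. Modulo $1$, the interference at receiver $j$ is the codeword with message $\sum_{k\ne j}a_{jk}\mathbf{w}_k$ and dither $\sum_{k\ne j}a_{jk}\mathbf{d}_k$. This dither is uniform and independent of $(G,\mathbf{d}_j)$. Lemma~\ref{lem:dither} and a union bound over the receivers show that $R$ is achievable. The power constraint is met as in~\eqref{eq:sandwich}.

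For the converse, fix $j$ and write $\gamma=h_{jj}$. By the condition on the cross gains, the reduced interference is uniform on a coset of $\CC$. After removal of a known shift, the receiver has
\[
\mathbf{Y}=[\mathbf{C}+\gamma\mathbf{X}+\mathbf{Z}]^*.
\]
Here $\mathbf{C}$ is uniform on $\CC$, the desired word $\mathbf{X}$ is uniform on a coset of $\CC$, and the three vectors are independent. Let
\begin{equation}
\Theta=I(\mathbf{X};\mathbf{Y})=h(\mathbf{Y})-h([\mathbf{C}+\mathbf{Z}]^*).
\label{eq:Theta}
\end{equation}
We have $\sigma\log e<0.42/\sqrt{\SNR}$. By Fano's inequality and~\eqref{eq:two}, it suffices to prove
\begin{equation}
\Theta\le nJ_\gamma(q,r)\quad\text{for all }q\ge1,\ r\in\ZZ,\qquad\text{and}\qquad\Theta\le n\big(C_0/2+\sigma\log e\big).
\label{eq:goals}
\end{equation}

\step{The first bound}
Let $\mathbf{C}'$ be an independent copy of $\mathbf{C}$. The random map $\mathbf{y}\mapsto[q\mathbf{y}+\mathbf{C}']^*$ preserves the uniform distribution. By data processing for divergence, $h(\mathbf{Y})\le h([q\mathbf{Y}+\mathbf{C}']^*)$. The vector $[q\mathbf{C}+\mathbf{C}'+r\mathbf{X}]^*$ is uniform on a fixed coset of $\CC$ and is independent of $(\mathbf{X},\mathbf{Z})$.

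Put $a=q\gamma-r$ and $\mathbf{W}=a\mathbf{X}+\mathbf{Z}'$, where $\mathbf{Z}'$ is independent white Gaussian noise of variance $(q^2-1)\sigma^2$. Then $[q\mathbf{Y}+\mathbf{C}']^*$ is distributed as a fixed translate of $[\mathbf{W}+\mathbf{C}+\mathbf{Z}]^*$, and so
\begin{align*}
\Theta&\le h([\mathbf{W}+\mathbf{C}+\mathbf{Z}]^*)-h([\mathbf{C}+\mathbf{Z}]^*)=I(\mathbf{W};[\mathbf{W}+\mathbf{C}+\mathbf{Z}]^*)\\
&\le I(\mathbf{W};[\mathbf{W}+\mathbf{Z}]^*)\le\sum_{t=1}^n\big(h([aX_t+qZ]^*)-h(Z^*)\big).
\end{align*}
As in Lemma~\ref{lem:smooth}, there is an independent $U_t$ such that $X_t+U_t$ is uniform on $\BI$. Adding $aU_t$ cannot decrease the entropy, so each summand is at most $J_\gamma(q,r)$.

\step{The second bound}
An integer multiple of $\mathbf{X}$ can be absorbed into $\mathbf{C}$, up to a known shift. We may thus assume $|\gamma|\le1/2$. Let $L_t=X_t+Z_t-[X_t+Z_t]^*$. By data processing,
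\begin{equation}
\Theta\le I(\mathbf{X};\gamma\mathbf{X}+\mathbf{Z})\le I(\mathbf{X};\mathbf{X}+\mathbf{Z})\le I(\mathbf{X};[\mathbf{X}+\mathbf{Z}]^*)+\sum_{t=1}^nH\big(L_t\,\big|\,[X_t+Z_t]^*\big).
\label{eq:unfold}
\end{equation}
Write $X=X_t+U_t$, $Z=Z_t$ and $L=X+Z-[X+Z]^*$. Since $[X+Z]^*$ is uniform, the $t$th summand equals
\[
H\big(L\,\big|\,[X+Z]^*,U_t\big)\le H\big(L\,\big|\,[X+Z]^*\big)=h(X+Z)-h([X+Z]^*)=h(X+Z).
\]
Let $d(y)$ be the distance from $y$ to $\BI$. Then $\EE\,d(X+Z)\le2\int_0^\infty\EE(Z-u)^+\,du=\sigma^2/2$. Bounding entropy by cross-entropy with the density $e^{-2d(y)/\sigma}/(1+\sigma)$ gives
\[
h(X+Z)\le\log(1+\sigma)+\sigma\log e\le2\sigma\log e.
\]
Also $I(\mathbf{X};[\mathbf{X}+\mathbf{Z}]^*)=h([\mathbf{C}+\mathbf{Z}]^*)+nC_0$. Hence~\eqref{eq:unfold} yields
\[
\Theta\le h([\mathbf{C}+\mathbf{Z}]^*)+nC_0+2n\sigma\log e.
\]
Adding~\eqref{eq:Theta} and using $h(\mathbf{Y})\le0$ proves the second bound in~\eqref{eq:goals}.
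\end{IEEEproof}

\section{Quantifying the effect of rationality}
\label{sec:rat}

Up to a constant, the quantity~\eqref{eq:C} is governed by the best approximate integer relation among the gains. Define
\[
\lambda=\min_{(q_2,\dots,q_K)\in\ZZ^{K-1}\setminus\{\mathbf{0}\}}\ \max\bigg\{|q_2|,\dots,|q_K|,\ \sqrt{\SNR}\,\Big|\Big[\sum_{k=2}^Kq_k\gamma_k\Big]^*\Big|\bigg\}.
\]

\begin{theorem}
\label{thm:lambda}
For all $K\ge2$, all real $\gamma_2,\dots,\gamma_K$ and every $\SNR>0$,
\[
\log\lambda-1.76\le C(\bg)\le\log\lambda+\log K.
\]
\end{theorem}

\begin{IEEEproof}
Take a minimizer $(q_2,\dots,q_K)$, and choose $q_1\in\ZZ$ so that $a=\sum_{k=1}^Kq_k\gamma_k$ lies in $\BI$. Let the $K-1$ rows of $A$ be a basis of the lattice of integer vectors orthogonal to $\mathbf{q}=(q_1,\dots,q_K)$. The Haar measure of $\ker A$ is the law of $[T\mathbf{q}]^*$, where $T$ is uniform on any interval of unit length.

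Fix $\mathbf{x}$. As $t$ runs through one period, coordinate $k$ of $[\mathbf{x}+t\mathbf{q}]^*$ jumps $|q_k|$ times. Jumps of the first coordinate do not affect $\psi$ modulo $1$. Start the period at a jump of another coordinate. It then splits into at most $Q=\sum_{k\ge2}|q_k|$ intervals, of lengths $l_i$, on each of which $\psi([\mathbf{x}+t\mathbf{q}]^*)\equiv at+\text{const}$. Revealing the interval containing $T$ and applying the Gaussian capacity bound, we obtain
\begin{align*}
h\big(g_{\ker A}(\cdot|\mathbf{x})\big)-h(Z^*)&\le\sum_il_i\Big(\log\frac1{l_i}+\frac12\log\big(1+\SNR\,a^2l_i^2\big)\Big)\\
&\le\sum_il_i\log\Big(\frac1{l_i}+|a|\sqrt{\SNR}\Big)\le\log\big(Q+|a|\sqrt{\SNR}\big).
\end{align*}
The last expression is at most $\log(K\lambda)$. The upper bound follows from~\eqref{eq:FJ} and~\eqref{eq:C}.

The lower bound is trivial for $\lambda<3$. Otherwise, Bertrand's postulate gives an odd prime $p\in(\lambda/2,\lambda]$. Put $\Delta=1/\sqrt{\SNR}$. The values of $\psi$ at two distinct points of $\GG_p^K$ differ by $\frac1p\sum_kq_k\gamma_k$, for some nonzero integer vector with all $|q_k|<p$. If $(q_2,\dots,q_K)\ne\mathbf{0}$, the definition of $\lambda$ shows that this difference is at distance at least $\lambda\Delta/p\ge\Delta$ from $\ZZ$. Otherwise the distance is at least $1/p$. This too is at least $\Delta$, because the vector $(1,0,\dots,0)$ in the definition of $\lambda$ gives $\lambda\le\sqrt{\SNR}/2$.

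We now use the argument of Ozarow and Wyner~\cite{OW}. Let $\mathbf{X}'$ and $Y'$ be as in~\eqref{eq:FV}, and let $U$ be independent and uniform on $[-\Delta/2,\Delta/2)$. By the separation just proved, and since $\sigma^2=\Delta^2/12$,
\[
H(\mathbf{X}'|Y')+\log\Delta=h\big([\psi(\mathbf{X}')+U]^*\,\big|\,Y'\big)\le h(U-Z)\le\tfrac12\log(\pi e\Delta^2/3).
\]
Thus $H(\mathbf{X}'|Y')<0.76$, and~\eqref{eq:FV} gives $F(V)\ge\dim V\log p-0.76$. By~\eqref{eq:sandwich}, $C(\bg)\ge R_p\ge\log p-0.76\ge\log\lambda-1.76$.
\end{IEEEproof}

We next compare the two-user capacity with~\eqref{eq:OE}. Recall that $\gamma$ is badly approximable if $q\,|[q\gamma]^*|\ge c$ for some $c>0$ and all integers $q\ge1$. Every quadratic irrational has this property.

\begin{corollary}
\label{cor:gap}
Let $K=2$.
\begin{enumerate}
\item[(a)] If $\gamma$ is badly approximable, then $\Clin-R_{\mathrm{OE}}\ge\frac14\log\log\SNR-O(1)$ as $\SNR\to\infty$.
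\item[(b)] If $\gamma=r/q$ in lowest terms, then $\Clin\le\log q$ at every SNR, and $\Clin\to\log q$ as $\SNR\to\infty$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) We have $\lambda^2\ge c\sqrt{\SNR}$, so $\Clin\ge\frac14\log\SNR-O(1)$. Let $R$ be the minimum in~\eqref{eq:OE} for a given $p$. If $p^4\le12\,\SNR/\ln\SNR$, then
\begin{equation}
R\le\log p\le\tfrac14\log(12\,\SNR/\ln\SNR).
\label{eq:OEup}
\end{equation}
For larger $p$, we use Dirichlet's bound $\delta\le1/p$. The first term of~\eqref{eq:OE} gives $2^{2R}\le p\,e^{3\SNR/(2p^4)}\le p\,\SNR^{1/8}$, and the second gives $2^R\le\sqrt{\SNR}/p$. Multiplying these yields $R\le\frac5{24}\log\SNR$. For large SNR, the right side of~\eqref{eq:OEup} therefore bounds $R$ for every $p$.

(b) The upper bound is~\eqref{eq:Jup}. Consider any pair $(q',r')$ and put $a=q'\gamma-r'$. If $a=0$, then $q'\ge q$, and $J_\gamma(q',r')\ge h([qZ]^*)-h(Z^*)$, which tends to $\log q$. If $a\ne0$, then $|a|\ge1/q$. The density of $[aX]^*$ is then at most $q+1$, so $J_\gamma(q',r')\ge C_0-\log(q+1)$. Since $C_0\to\infty$, the claim follows from~\eqref{eq:two}.
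\end{IEEEproof}

Saturation at rational gains was explained informally in~\cite{OE} for a random ensemble. Part~(b) shows that it affects every linear code and identifies the exact level. By comparison, \eqref{eq:OE} stays below the logarithm of the largest prime not exceeding $q$.

\section{Receivers without modulo reduction}
\label{sec:real}

The same method applies to the standard Gaussian MAC $\tilde Y=\sum_k\gamma_kX_k+Z$. The codes and the power constraint are those of Section~\ref{sec:MAC}, but $\gamma_1$ is now an arbitrary real number. Let $\tilde C(\bg)$ be given by~\eqref{eq:C} with $J(A)=I(\mathbf{X};\tilde Y\,|\,[A\mathbf{X}]^*)$.

\begin{theorem}
\label{thm:real}
On the standard Gaussian MAC, the symmetric capacity with cosets of one linear code is $\tilde C(\bg)$. With one linear code and no dithers, it is $\tilde C(\bg)$ if the gains are nonzero and pairwise distinct, and zero otherwise.
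\end{theorem}

\begin{IEEEproof}
Replace $\phi$ by the density of $Z$ and $h(Z^*)$ by $h(Z)$. Lemma~\ref{lem:smooth} and the converse are unchanged.

We have $|\psi|\le b=\frac12\sum_k|\gamma_k|$, so every $g_S(y|\mathbf{x})$ lies between the minimum and the maximum of $\phi(y-v)$ over $|v|\le b$. Hence $|\log g_S|=O(1+y^2)$, and $|g_S\log g_S|$ has an integrable bound that does not depend on $S$ or $\mathbf{x}$. This justifies the law of large numbers in Lemma~\ref{lem:dither} and the passage to the limit in Appendix~\ref{app:limit}.

Suppose the gains are nonzero and distinct. In Appendix~\ref{app:rigid}, the congruences modulo $1$ become equalities. Steps 1 and 2 then apply to every $i\ge1$, with $\beta=0$, and Step 3 is not needed. The header construction therefore works as before.

Finally, a user with zero gain cannot be decoded, and two users with equal gains can exchange codewords without changing the output.
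\end{IEEEproof}

\section{Concluding remarks}
\label{sec:conc}

In the model of~\cite{OE}, the whole cost of sharing a linear code comes from one fact: $\ell$ integer combinations of the codewords carry at most $\ell$ messages' worth of entropy. Evaluated at continuous uniform inputs, the resulting bounds are tight for any number of users. Dithers are needed only when two gains differ by an integer.

The converses here are weak converses, and they concern subgroups of the cube and their cosets. They do not bound schemes with other coarse lattices, nonuniform shaping or several layers, and so they do not determine the unrestricted capacity of the interference channel. A strong converse, and the capacity region for nested codes of unequal rates, are left open.

\appendices

\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}

By~\eqref{eq:sandwich}, it suffices to prove $\liminf_pR_p\ge C(\bg)$. The argument is an instance of Chabauty's compactness of the space of closed subgroups, and we give it directly. Choose primes $p_i\to\infty$ along which the lower limit is attained, and minimizing subspaces $V_i\subseteq\GG_{p_i}^K$. Passing to a subsequence, assume that all $V_i$ have the same dimension $d\ge1$. Let
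\[
\Lambda_i=\{\mathbf{a}\in\ZZ^K:\mathbf{a}\cdot\mathbf{v}\in\ZZ\text{ for all }\mathbf{v}\in V_i\}.
\]
Since $\ZZ^K$ is countable, we may also assume that the indicator functions of the $\Lambda_i$ converge pointwise. The limit is the indicator of a subgroup $\Lambda$ of $\ZZ^K$. Let $\ell$ be its rank, and let the rows of $A\in\ZZ^{\ell\times K}$ be a basis of it.

For large $i$ all rows of $A$ lie in $\Lambda_i$. They are also linearly independent modulo $p_i$, because a fixed nonzero minor is not divisible by large primes. Modulo $p_i$ they are orthogonal to the $d$-dimensional space $V_i$. Hence
\begin{equation}
\ell\le K-d.
\label{eq:rank}
\end{equation}

Put $S=\ker A$. By Pontryagin duality~\cite[Sec.~2.1]{Rudin}, the integer vectors $\mathbf{a}$ with $\mathbf{a}\cdot\mathbf{s}\in\ZZ$ for all $\mathbf{s}\in S$ are exactly those of $\Lambda$. The Fourier coefficients of $\mu_{V_i}$ and $\mu_S$ are thus the indicators of $\Lambda_i$ and $\Lambda$. Trigonometric polynomials are dense in the continuous functions on the torus, so $\mu_{V_i}\to\mu_S$ weakly.

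The integrand in~\eqref{eq:g} is bounded. It is continuous at every $\mathbf{s}$ for which no coordinate of $[\mathbf{x}+\mathbf{s}]^*$ equals $-1/2$. For each $\mathbf{s}$, the exceptional $\mathbf{x}$ form a Lebesgue-null set. By Fubini's theorem, for almost every $\mathbf{x}$ the exceptional $\mathbf{s}$ form a $\mu_S$-null set. For such $\mathbf{x}$, weak convergence gives
\[
g_{V_i}(y|\mathbf{x})\to g_S(y|\mathbf{x})\qquad\text{for every }y.
\]
All these densities lie between $\min\phi>0$ and $\max\phi$. Dominated convergence in~\eqref{eq:F} gives $F(V_i)\to F(S)$. By~\eqref{eq:FJ}, \eqref{eq:C} and~\eqref{eq:rank},
\[
\lim_iR_{p_i}=\frac{J(A)}{d}\ge\frac{K-\ell}{d}\,C(\bg)\ge C(\bg).
\]

\section{Proof of Lemma~\ref{lem:rigid}}
\label{app:rigid}

The hypotheses imply $\gamma_i\notin\ZZ$ for $i\ge2$. By the Chinese remainder theorem, identify $\mathbf{g}\in\ZZ_M^s$ with its residues $(\mathbf{a},\mathbf{b})\in\ZZ_2^s\times\ZZ_p^s$.

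\step{Step 1}
We show that for each $i\ge2$ there is a unit $c_i$ of $\ZZ_M$ with $\mathbf{u}'_i=c_i\mathbf{u}_i$.

For $x\in\BI$, the real sum $x+[-x]^*$ equals $-1$ if $x=-1/2$, and equals $0$ otherwise. Adding~\eqref{eq:same} at $\mathbf{g}$ and at $-\mathbf{g}$ therefore gives
\begin{equation}
\sum_k\gamma_k\mathbf{1}\{\chi_{\mathbf{u}_k}(\mathbf{g})=-\tfrac12\}\equiv\sum_k\gamma_k\mathbf{1}\{\chi_{\mathbf{u}'_k}(\mathbf{g})=-\tfrac12\}.
\label{eq:ind}
\end{equation}
Here $\chi_{\mathbf{u}}(\mathbf{g})=-1/2$ if and only if $\mathbf{u}\cdot\mathbf{a}$ is odd and $\mathbf{u}\cdot\mathbf{b}=0$ modulo $p$.

Fix $i\ge2$, and consider the hyperplane $\{\mathbf{b}:\mathbf{u}_i\cdot\mathbf{b}=0\}$ in $\ZZ_p^s$. A vector that is not proportional to $\mathbf{u}_i$ modulo $p$ is orthogonal to a fraction $1/p$ of this hyperplane. Since $2K<p$, the hyperplane contains a point $\mathbf{b}$ that is orthogonal to none of the $\mathbf{u}_k$ and $\mathbf{u}'_k$, except those proportional to $\mathbf{u}_i$ modulo $p$. By regularity, the exceptions are $\mathbf{u}_i$ itself and at most one $\mathbf{u}'_j$. For this $\mathbf{b}$, \eqref{eq:ind} reads
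\[
\gamma_i\mathbf{1}\{\mathbf{u}_i\cdot\mathbf{a}\text{ is odd}\}\equiv\gamma_j\mathbf{1}\{\mathbf{u}'_j\cdot\mathbf{a}\text{ is odd}\}\qquad\text{for all }\mathbf{a}\in\ZZ_2^s,
\]
where the right side is zero if there is no such $j$.

Choose $\mathbf{a}$ with $\mathbf{u}_i\cdot\mathbf{a}$ odd. As $\gamma_i\notin\ZZ$, the index $j$ exists and $\gamma_j\equiv\gamma_i$. Hence $j=i$. Letting $\mathbf{a}$ vary now shows that $\mathbf{u}'_i=\mathbf{u}_i$ modulo $2$. Modulo $p$, the vector $\mathbf{u}'_i$ is a nonzero multiple of $\mathbf{u}_i$. These two facts give the unit $c_i$.

\step{Step 2}
We show that $c_i=1$. Represent $c_i$ by an odd integer $c\in\{1,\dots,M-1\}$. By regularity there is a $\mathbf{g}_i\in\ZZ_M^s$ with $\mathbf{u}_i\cdot\mathbf{g}_i=1$ and $\mathbf{u}_k\cdot\mathbf{g}_i=0$ for $k\ne i$.

Evaluate~\eqref{eq:same} at $t\mathbf{g}_i$. By Step 1, the terms with $k\notin\{1,i\}$ vanish on both sides. Since $\gamma_1=1$, we obtain
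\begin{equation}
\gamma_i\big([t/M]^*-[ct/M]^*\big)\equiv t\beta\qquad\text{for all }t\in\ZZ,
\label{eq:saw}
\end{equation}
where $\beta=\chi_{\mathbf{u}'_1}(\mathbf{g}_i)$. Define the carry $e_c(t)\in\{0,1\}$ by
\[
[c(t+1)/M]^*=[ct/M]^*+c/M-e_c(t).
\]
Summing over one period gives $\sum_{t=0}^{M-1}e_c(t)=c$. In the same range, $e_1(t)=1$ only at $t=p-1$.

Subtracting consecutive instances of~\eqref{eq:saw} shows that $\gamma_i(e_c(t)-e_1(t))$ is constant modulo $1$. Because $\gamma_i\notin\ZZ$, the carry $e_c(t)$ is constant on $\{0,\dots,M-1\}\setminus\{p-1\}$. Since $c$ is odd, $[cp/M]^*=-1/2$, and so $e_c(p)=0$. The constant is therefore zero. Thus $c=\sum_te_c(t)\le1$, that is, $c=1$.

\step{Step 3}
We now have $\mathbf{u}'_k=\mathbf{u}_k$ for all $k\ge2$. Equation~\eqref{eq:same} reduces to $\chi_{\mathbf{u}_1}(\mathbf{g})\equiv\chi_{\mathbf{u}'_1}(\mathbf{g})$ for all $\mathbf{g}$, which gives $\mathbf{u}'_1=\mathbf{u}_1$.

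\end{document}
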